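# On the Throughput of Multi-Channel Opportunistic Access: Saturation, Complexity, and the Limit of Myopic Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user who senses one of $N$ independent and statistically identical Gilbert-Elliot channels in each slot. Zhao, Krishnamachari, and Liu found the throughput of myopic sensing in closed form for $N=2$ and bounded it for $N>2$. We study how far this analysis can be taken. For positively correlated channels ($p_{11}>p_{01}$), where myopic sensing is optimal, we find the exact rate and constant with which the throughput saturates in $N$. We then show that the throughput itself has no short rational formula. With $p_{11}-p_{01}>0$ fixed outside a finite set depending on $N$, it is a rational function of $p_{11}$ of degree exactly $2^{N-1}$ when $N-1$ is prime, and of degree $2^{\Omega(N/\log\log N)}$ in general. For negatively correlated channels, we show that myopic sensing can saturate below the optimum. If $p_{11}=1-p_{01}=\epsilon$ is sufficiently small, another policy with $\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$ channels outperforms myopic sensing with any number of channels. The margin is of order $\epsilon$, the largest order possible.

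## I. Introduction

### A. Multi-Channel Opportunistic Access

A user has access to $N$ channels, each of which moves between a good state (1) and a bad state (0) as a Markov chain with transition probabilities $\{p_{ij}\}$. The user senses one channel per slot and earns a unit reward if it is good. The myopic policy always senses the channel most likely to be good.

Zhao, Krishnamachari, and Liu [1] showed that this policy is a round-robin procedure and used that structure to analyze its throughput. Their analysis raises three questions. What is the true rate at which the throughput saturates as $N$ grows? Can their two-channel formula be extended to all $N$? Is the many-channel limit of the myopic policy also the limit of the system when $p_{11}<p_{01}$?

### B. Contribution

Let $\lambda=p_{11}-p_{01}$. All transition probabilities are assumed to lie strictly between 0 and 1.

*1) Saturation of Throughput:* For $\lambda>0$, the bounds in [1] place the throughput within $O(\lambda^N)$ of its limit. We show that the distance is asymptotic to an explicit constant times $\rho^N$, where

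$$\rho=\frac{\lambda(1+\lambda)p_{10}}{1-\lambda p_{11}}<\lambda. \tag{1}$$

For $p_{11}=0.9$ and $p_{01}=0.1$, the rate is $18/35\approx0.51$ rather than $0.8$.

*2) Complexity of Throughput:* Our main lower bound concerns exact expressions. Fix $\lambda>0$ outside a finite set depending on $N$. When $N-1$ is prime, the maximum throughput has degree exactly $2^{N-1}$ as a rational function of $p_{11}$. For every $N\ge3$ the degree is at least $2^{\varphi(N-1)}$, where $\varphi$ is Euler's function.

In the prime case, every arithmetic formula for the throughput therefore has exponential length. Moreover, the $2^N$-state Markov chain used in [1] is within a factor $2N$ of the smallest possible, among chains whose transition probabilities and rewards are polynomials of degree at most $N$.

*3) Limit of Myopic Sensing:* For $\lambda<0$, it was observed numerically in [1] that the loss of the myopic policy tends to shrink as the horizon grows. We show that the loss can survive both an infinite horizon and an unlimited supply of channels. For $p_{11}=1-p_{01}=\epsilon$ with $\epsilon$ sufficiently small and $N$ sufficiently large, a fixed positive fraction of the slots lost by myopic sensing can be recovered. The fraction we prove is very small, but it depends on neither $N$ nor $\epsilon$.

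### C. Related Work

The throughput bounds of [1] (see also [3]) are, to our knowledge, the best available. The round-robin schemes of Li and Neely [4] give a lower bound with the same rate $\lambda$.

Ahmad *et al.* [2] proved that myopic sensing is optimal for all $N$ when $\lambda\ge0$, and for $N\le3$ when $\lambda<0$. They also gave a finite-horizon counterexample with $N=4$, which does not address the steady-state throughput. Liu and Zhao [5] identified the myopic policy with Whittle's index policy and proved an approximation factor of $1/2$ for $\lambda<0$. Sufficient conditions for infinite-horizon optimality are stated in [6]. Read literally, the infinite-horizon entry for $p_{11}<p_{01}$ in Table I of the arXiv version of [6] imposes no restriction when a single channel is sensed. Theorem 3 below shows that it cannot hold in that form. See [7] for a recent survey.

Rational functions arising from parametric Markov chains are studied in [8]. That work records the degree upper bound behind our Corollary 1(b), and constructs chains with many parameters whose solutions have exponentially many monomials. Our problem has one free parameter, and the task is to rule out cancellation in a given exponentially large system.

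Several of our tools are borrowed. The determinants in Appendix C are the free-fermion eigenvectors familiar from [9], and we use them with standard degenerate perturbation theory [10]. Appendix D uses the idea from [2] of extending the myopic value function to unsorted beliefs so that it is affine in each entry.

## II. Problem Formulation

The belief $\omega_i(t)$ is the conditional probability that channel $i$ is good in slot $t$, given past actions and observations. A channel observed in state $j$ has belief $p_{j1}$ in the next slot. The belief $\omega$ of an unobserved channel becomes $p_{01}+\lambda\omega$. All beliefs start at the stationary value $\omega_o=p_{01}/(1-\lambda)$.

The throughput of a policy is the lower limit, as $T\to\infty$, of its expected reward per slot over $T$ slots. We write $U_N$ for the throughput of the myopic policy and $U_N^*$ for the supremum over all policies.

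For $\lambda>0$ we use two known facts.

* The myopic policy stays on a channel until it is observed to be bad, and then moves to the next channel in a fixed circular order. A stay on one channel is called a transmission period (TP). If $\bar L$ is the average TP length, then $U_N=1-1/\bar L$ [1, Theorem 1 and Sec. VI-B].
* The myopic policy is optimal for the average reward, so $U_N=U_N^*$ [2].

## III. Saturation of Throughput

Let $\lambda>0$, $N\ge2$, $M=N-1$, and $p=p_{11}$. We first reduce the throughput to a linear system whose coefficients factor. Define

$$a_k=\frac{(1-p)(1-\lambda^{k+1})}{(1-\lambda)(1-p\lambda^k)},\qquad b_k=\frac{(p-\lambda)(1-\lambda^{k})}{(1-\lambda)(1-p\lambda^k)}. \tag{2}$$

Then $a_k+b_k=1$ and $\rho=\lambda a_1$. For $x\in\{0,1\}^M$, let $|x|$ be the number of ones in $x$, and let $\sigma_cx=(c,x_1,\dots,x_{M-1})$. Let $e_i$ be the $i$th unit vector.

**Lemma 1.** The system $h(0)=1$,

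$$h(x)=a_{|x|}\,h(\sigma_0x)+\lambda^Nb_{|x|}\,h(\sigma_1x)\qquad(x\ne0) \tag{3}$$

has a unique solution. It satisfies $0\le h(x')\le h(x)$ whenever $x'\ge x$ entrywise. With $m=\lambda^Nh(e_1)$,

$$\frac1{1-U_N}=1+\frac{\omega_o(1-m)}{p_{10}}. \tag{4}$$

*Proof:* See Appendix A. ∎

**Theorem 1** *(Exact Saturation Rate).* For $p_{11}>p_{01}$ and $N\ge2$,

$$U_N^*=U_N=\frac{\omega_o}{\omega_o+p_{10}(1+y_N)},\qquad\text{where}\quad \lambda\rho^{N-1}\le y_N\le\frac{\lambda\rho^{N-1}}{1-\lambda^N}.$$

In particular, for fixed transition probabilities and $N\to\infty$,

$$\frac{\omega_o}{\omega_o+p_{10}}-U_N=\bigl(1+O(\lambda^N)\bigr)\frac{\omega_op_{10}\lambda}{(\omega_o+p_{10})^2}\,\rho^{N-1}.$$

*Proof:* See Appendix B. ∎

In this notation, the bounds of [1, Theorem 4] read $0\le y_N\le\lambda^{N-1}\rho/(1-\lambda^N)$. Theorem 1 improves both for every $N>2$.

## IV. Complexity of Throughput

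Fix $\lambda\in(0,1)$ and let $p=p_{11}$ vary in $(\lambda,1)$. By Lemma 1, $U_N$ is a rational function of $p$. Let $d_N(\lambda)$ be its degree, that is, the larger of the degrees of its numerator and denominator in lowest terms.

**Theorem 2** *(Degree of the Maximum Throughput).* Let $N\ge3$. For all but finitely many $\lambda\in(0,1)$,

$$2^{\varphi(N-1)}\le d_N(\lambda)\le2^{N-1},$$

and $d_N(\lambda)=2^{N-1}$ if $N-1$ is prime.

*Proof:* See Appendix C. ∎

Since $\varphi(n)=\Omega(n/\log\log n)$ [11, Theorem 328], the lower bound is $2^{\Omega(N/\log\log N)}$ for all $N$.

The proof locates poles of $m$ in the complex $p$-plane for small $\lambda$. They gather near $\lambda^{-1},\dots,\lambda^{-M}$. Near $\lambda^{-k}$, system (3) reduces to $k$ non-colliding particles on a ring of $M$ sites. The poles there are indexed by the products and sums of $k$-element sets of roots of unity. They do not cancel, because the limiting residues are nonzero multiples of sums of squared moduli of Vandermonde determinants.

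**Corollary 1.** Let $N-1$ be prime and let $\lambda$ be outside the exceptional set of Theorem 2.

(a) Suppose a formula built with $+,-,\times,\div$ from $p_{11}$ and constants equals $U_N^*$ on an interval of values of $p_{11}$. Then it contains at least $2^{N-1}$ occurrences of $p_{11}$. The constants may depend arbitrarily on $\lambda$ and $N$.

(b) Suppose that, on such an interval, $U_N^*$ is the steady-state reward of an irreducible $n$-state Markov chain whose transition probabilities and rewards are polynomials in $p_{11}$ of degree at most $d$. Then $nd\ge2^{N-1}$.

For general $N\ge3$, both statements hold with $2^{\varphi(N-1)}$ in place of $2^{N-1}$.

*Proof:* The degree of a sum, difference, product, or quotient is at most the sum of the degrees, which gives (a). In (b), the stationary probabilities are proportional to the principal minors of order $n-1$ of $I-P$, where $P$ is the transition matrix. The steady-state reward thus has degree at most $nd$. ∎

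For fixed $\lambda$, the quantity $\omega_o$ and all multi-step transition probabilities are affine in $p_{11}$. Allowing them as symbols in (a) therefore does not shorten the formula. The chain of [1, Corollary 1] has $n=2^N$ and $d=N$.

Corollary 1 concerns exact representations of these two kinds. It is not a lower bound on the cost of numerical approximation.

## V. Limit of Myopic Sensing

We now take negatively correlated channels with $p_{11}=\epsilon$ and $p_{01}=1-\epsilon$, where $0<\epsilon<1/2$. Put $\delta=1-2\epsilon$.

**Theorem 3** *(Suboptimality in the Many-Channel Limit).* For these channels:

(a) The limit $U_\infty=\lim_N U_N$ exists, $U_\infty\ge1-4\epsilon$, and $0\le U_\infty-U_N\le2\delta^N$ for all $N\ge2$.

(b) There are absolute constants $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-1}\ln(1/\epsilon)$,

$$c\epsilon\le U_N^*-U_\infty\le3\epsilon.$$

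*Proof:* See Appendix D. ∎

The improvement has a simple interpretation. Each channel alternates between good and bad and occasionally slips in phase. The myopic user holds one channel for even slots and one for odd slots. When one of them slips, both serve the same parity, say even, and the user must find a replacement.

Suppose no promising replacement is known. The myopic user searches only in odd slots. The user could also search in an even slot, by rechecking a channel last seen in the even phase some time ago. To first order this does not change the expected cost of the search, and it leaves the user with more useful information for later searches. Our policy makes such a recheck in one family of belief states and is myopic otherwise.

## VI. Conclusion and Future Work

For positively correlated channels, the maximum throughput has a simple saturation law, while its exact expression has exponential degree whenever $N-1$ is prime and $\lambda$ is not exceptional. For symmetric channels with correlation close to $-1$, the limit of myopic sensing lies strictly below the limit of the system.

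We do not know whether the degree equals $2^{N-1}$ when $N-1$ is composite. The best constant in Theorem 3(b), and the optimal many-channel policy for $p_{11}<p_{01}$, are also left open.

## Appendix A: Proof of Lemma 1

Let $L_n$ be the length of the $n$th TP. For $n>N$ and $1\le i\le N$, set

$$u_i(n)=\lambda^{\sum_{j=1}^{N-i}(L_{n-j}-1)}.$$

Then $u_N(n)=1$, and $u_i(n+1)=\lambda^{L_n-1}u_{i+1}(n)$ for $i\le M$.

The channel used in TP $n$ was last observed, in the bad state, $1+L_{n-1}+\dots+L_{n-M}$ slots before that TP begins. Its initial belief is therefore $v=\omega_o(1-\lambda^Nu_1(n))$. Given the past, $L_n=1$ with probability $1-v$, and $L_n=l\ge2$ with probability $vp^{l-2}(1-p)$. Hence

$$\mathbb E\bigl[\lambda^{k(L_n-1)}\mid\text{past}\bigr]=1-v\,\frac{1-\lambda^k}{1-p\lambda^k}=a_k+\lambda^Nb_k\,u_1(n). \tag{5}$$

From any state, the Markov chain $(L_{n-1},\dots,L_{n-M})$ reaches $(1,\dots,1)$ in $M$ steps with probability at least $(1-\omega_o)^M$. It is therefore ergodic. Under its stationary law, define

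$$h(x)=\mathbb E\prod_{i=1}^Mu_i^{x_i}.$$

Stationarity and (5) give (3). Monotonicity follows from $0<u_i\le1$. Also $\bar L=1+\mathbb E[v]/p_{10}$, which gives (4). The solution is unique because the coefficients in (3) are nonnegative and $a_k+\lambda^Nb_k<1$ for $k\ge1$.

## Appendix B: Proof of Theorem 1

Put $e_{M+1}=0$. By (3),

$$h(e_i)=a_1h(e_{i+1})+\lambda^Nb_1h(e_1+e_{i+1}),\qquad1\le i\le M.$$

Lemma 1 gives $0\le h(e_1+e_{i+1})\le h(e_1)$. Iterating from $i=1$, we obtain

$$a_1^M\le h(e_1)\le a_1^M+\lambda^N(1-a_1^M)h(e_1).$$

With $\mu=\lambda^Na_1^M=\lambda\rho^{N-1}$, these inequalities say that $m\ge\mu$ and $m(1-\lambda^N)\le\mu(1-m)$. Set $y_N=m/(1-m)$. The bounds on $y_N$ follow, and (4) gives the expression for $U_N$. The asymptotic statement follows since $\rho<\lambda$.

## Appendix C: Proof of Theorem 2

### 1) Reduction to counting poles

By (4), $d_N(\lambda)$ is the degree of

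$$\frac{(p-\lambda)(1-m)}{1-p}. \tag{6}$$

Multiplying equation (3) by $1-p\lambda^{|x|}$ gives $2^M-1$ equations with coefficients affine in $p$. By Cramer's rule, $\deg m\le2^M-1$. Hence $d_N(\lambda)\le2^M$.

For a finite set $Z\subset\mathbb C$, let $\Pi(Z)$ and $\Sigma(Z)$ be the product and the sum of its elements. Let $n_k$ be the number of distinct pairs $(\Pi(Z),\Sigma(Z))$ as $Z$ ranges over the $k$-element sets of $M$th roots of unity.

**Lemma 2.** For all sufficiently small $\lambda>0$, the function $m$ has at least $n_1+\dots+n_M$ distinct poles in $|p|>1$.

We first deduce the theorem. At $p=1$ we have $a_k=0$ and $b_k=1$, so (3) is nonsingular and $m=0$. Thus (6) has an additional pole at $p=1$. With $n_0=1$, Lemma 2 gives

$$d_N(\lambda)\ge n_0+n_1+\dots+n_M \tag{7}$$

for all small $\lambda$.

Now $U_N$ is rational in $(p,\lambda)$ jointly. Write it in lowest terms over the field $\mathbb R(\lambda)$. Specializing $\lambda$ preserves its degree in $p$, except at the finitely many values where a coefficient has a pole or where a leading coefficient or the resultant vanishes. So $d_N(\lambda)$ is constant outside a finite set, and (7) holds there.

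If $\zeta$ is a primitive $M$th root of unity, then $1,\zeta,\dots,\zeta^{\varphi(M)-1}$ are linearly independent over $\mathbb Q$. Their subsets have distinct sums, so (7) is at least $2^{\varphi(M)}$.

Let $M$ be prime, and suppose two sets of roots of equal size have equal sums. The difference of their indicator polynomials has degree less than $M$ and is divisible by both $X-1$ and $1+X+\dots+X^{M-1}$. It is therefore zero. Hence $n_k=\binom Mk$, and (7) equals $2^M$.

It remains to prove Lemma 2.

### 2) Rescaling

Write $\lambda=\nu^M$ with $\nu>0$. Define

$$w(x)=\sum_i(M+1-i)x_i,\qquad H(x)=\nu^{Nw(x)}h(x).$$

Then $H(0)=1$ and $H(e_1)=m$. Since $w(\sigma_cx)=w(x)-|x|+cM$, system (3) becomes

$$H(x)=\tilde a_jH(\sigma_0x)+\tilde b_jH(\sigma_1x),\qquad j=|x|, \tag{8}$$

where $(\tilde a_j,\tilde b_j)=\lambda^j\nu^j(a_j,b_j)$. We call $|x|$ the level of $x$. A step $x\to\sigma_cx$ changes the level by at most one.

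Fix $k\in\{1,\dots,M\}$ and substitute

$$p=\lambda^{-k}(1-\nu^k\xi),\qquad\tfrac12\le|\xi|\le2.$$

All estimates below are for $\nu\to0$ with $M$ fixed, uniformly in $\xi$. Note that $\lambda=O(\nu^k)$.

Up to factors $1+O(\nu^k)$, we have $1-p=-\lambda^{-k}$ and $p-\lambda=\lambda^{-k}$. To the same accuracy, $1-p\lambda^j$ equals $-\lambda^{j-k}$, $\nu^k\xi$, or $1$ according as $j<k$, $j=k$, or $j>k$. By (2), again up to factors $1+O(\nu^k)$,

$$(\tilde a_j,\tilde b_j)=\begin{cases}(\nu^j,\,-\nu^j),&1\le j<k,\\(-1/\xi,\ 1/\xi),&j=k,\end{cases} \tag{9}$$

while $\tilde a_j$ and $\tilde b_j$ are $O(\nu^k)$ for $j>k$.

### 3) Elimination of the other levels

Identify a vector of level $k$ with the positions $i_1<\dots<i_k$ of its ones. Let $f$ be the restriction of $H$ to level $k$. Let $e_{\rm in}$ and $e_{\rm out}$ be the indicator vectors of $(1,\dots,k)$ and $(M-k+1,\dots,M)$. Define two operators on level $k$:

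$$(Rf)(x)=\begin{cases}-f(\sigma_0x),&x_M=0,\\ f(\sigma_1x),&x_M=1,\end{cases}\qquad (Gf)(x)=\mathbf 1\{x_{M-1}=0,\,x_M=1\}\,f(\sigma_1\sigma_0x).$$

For $k=1$, set $G=0$ instead.

Every equation (8) outside level $k$ has coefficients $O(\nu)$ on its right side. The corresponding unknowns can thus be eliminated by a convergent Neumann series. This series sums the weights of paths stopped on reaching level $k$ or the vector $0$. Multiply the level-$k$ equations by $\xi$ and put $\kappa=k(k-1)/2$. We claim that the result is

$$F f=\nu^\kappa\bigl(-e_{\rm out}+O(\nu)\bigr),\qquad F=\xi I-R-\nu^{k-1}G+O(\nu^k), \tag{10}$$

$$m=m_0+\nu^\kappa\bigl((-1)^{k-1}e_{\rm in}+O(\nu)\bigr)^{\mathsf T}f, \tag{11}$$

where $m_0$ is holomorphic in $\xi$ on the annulus. The terms arise as follows.

* A step within level $k$ contributes $R+O(\nu^k)$. Excursions above level $k$ contribute $O(\nu^k)$.
* For $k\ge2$, a step down followed at once by a step up requires $x_M=1$ and $x_{M-1}=0$. It ends at $\sigma_1\sigma_0x$ and has leading weight $(-1)(-\nu^{k-1})$, which gives $G$. Longer excursions below level $k$ carry at least one more factor $O(\nu)$.
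* A path from level $k$ to $0$ takes a step from each of the levels $k-1,\dots,1$, so its weight is $O(\nu^\kappa)$. This order is attained only if every step lowers the level. The path must then start at $(M-k+1,\dots,M)$ and insert only zeros.
* Likewise, the only path of order $\nu^\kappa$ from $e_1$ to level $k$ inserts $k-1$ ones and ends at $(1,\dots,k)$. Paths from $e_1$ to $0$ that avoid level $k$ make up $m_0$.

### 4) Diagonalization

Let $Z=\{\zeta_1,\dots,\zeta_k\}$ be a set of solutions of $\zeta^M=(-1)^k$. These solutions are a rotation of the $M$th roots of unity, so the pairs $(\Pi(Z),\Sigma(Z))$ again take $n_k$ values. For arbitrary integers $i_1,\dots,i_k$, put

$$f_Z(i_1,\dots,i_k)=\det\bigl[\zeta_a^{\,i_b}\bigr]_{a,b=1}^k.$$

By the Cauchy-Binet formula, the $f_Z$ form an orthogonal basis on level $k$, with squared norms $M^k$. Increasing all arguments by one multiplies $f_Z$ by $\Pi(Z)$. Moreover,

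$$f_Z(i-M,i_1,\dots,i_{k-1})=-f_Z(i_1,\dots,i_{k-1},i).$$

These two identities give $Rf_Z=-\Pi(Z)f_Z$. For $k\ge2$ they also give

$$(Gf_Z)(i_1,\dots,i_{k-1},M)=-\Pi(Z)^2f_Z(i_1,\dots,i_{k-1},M-1),$$

where both sides vanish if $i_{k-1}=M-1$. Since $Gf_Z$ vanishes when $i_k<M$,

$$\langle f_{Z'},Gf_Z\rangle=-\Pi(Z)^2\sum_{J}\overline{f_{Z'}(J,M)}\,f_Z(J,M-1).$$

Here $J$ may range over all $(k-1)$-element subsets of $\{1,\dots,M\}$, because those containing $M$ contribute zero.

Expand both determinants along the last column. By orthogonality of the minors, only terms with $Z\setminus\{\zeta\}=Z'\setminus\{\zeta'\}$ survive. If $\Pi(Z)=\Pi(Z')$, this forces $\zeta=\zeta'$ and $Z=Z'$, and each surviving term equals $M^{k-1}\zeta^{-1}$. The compression of $G$ to each eigenspace of $R$ is therefore diagonal in the basis $\{f_Z\}$, with entries

$$\gamma_Z=-\Pi(Z)^2\,\overline{\Sigma(Z)}/M. \tag{12}$$

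### 5) Residues

For $k=1$, (10) and (11) give

$$m\to-\frac1M\sum_{\zeta^M=-1}\frac{\zeta^{1-M}}{\xi+\zeta},$$

uniformly on small circles around the points $-\zeta$. For small $\nu$, the integral of $m$ around each circle is nonzero. This yields $M=n_1$ poles.

For $k\ge2$, fix a value $\Pi$ of $\Pi(Z)$ and put $\xi=-\Pi+\nu^{k-1}\eta$ with $\eta$ bounded. Split $F$ into blocks along $\ker(R+\Pi I)$ and its orthogonal complement.

The first diagonal block is $\nu^{k-1}(\operatorname{diag}(\eta-\gamma_Z)+O(\nu))$. The off-diagonal blocks are $O(\nu^{k-1})$. The second diagonal block tends to an invertible matrix. Block inversion gives

$$\nu^{k-1}F^{-1}\to M^{-k}\sum_{Z:\,\Pi(Z)=\Pi}\frac{f_Zf_Z^*}{\eta-\gamma_Z},$$

locally uniformly away from the points $\gamma_Z$. Since $f_Z(M-k+1,\dots,M)=\Pi^{M-k}f_Z(1,\dots,k)$, we obtain

$$\nu^{k-1-2\kappa}(m-m_0)\to\frac{(-1)^k\,\overline\Pi^{\,M-k}}{M^k}\sum_{Z:\,\Pi(Z)=\Pi}\frac{|f_Z(1,\dots,k)|^2}{\eta-\gamma_Z}.$$

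Each $f_Z(1,\dots,k)$ is $\Pi$ times a nonzero Vandermonde determinant. The numerators in the sum are thus positive, so the residue at each $\gamma_Z$ is nonzero even when several $\gamma_Z$ coincide. Integrating around small disjoint circles shows that, for small $\nu$, the function $m$ has a pole near each distinct $\gamma_Z$.

Poles belonging to different values of $\Pi$ are distinct, since $\xi\to-\Pi$. By (12), we have found $n_k$ poles. They satisfy $p\lambda^k\to1$, so they lie in $|p|>1$ and differ from those found for other $k$. This proves Lemma 2.

## Appendix D: Proof of Theorem 3

### 1) A relative cost function

Call $2\omega_i-1$ the bias of channel $i$. In one slot, the bias of an unobserved channel is multiplied by $-\delta$. An observed channel acquires bias $-\delta$ if it is good and $\delta$ if it is bad.

A *state* is a pair $s=(A;B)$ of finitely supported lists $A=(\alpha_1,\alpha_2,\dots)$ and $B=(\beta_1,\beta_2,\dots)$ with entries in $[0,1]$. It is *ordered* if both lists are nonincreasing. The ordered states form a convex set. A belief vector determines an ordered state, in which $A$ lists the positive biases and $B$ lists the magnitudes of the negative ones.

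We omit trailing zeros, write $\mathbf 0$ for the zero list, and write $\|\cdot\|$ for the $\ell^1$ norm. The lists $1A$ and $0A$ are obtained by placing a 1 or a 0 in front of $A$. The list $A^{(j)}$ is $A$ with entry $j$ deleted, and $\delta(A;B)$ is the state with all entries multiplied by $\delta$.

Charge a unit cost for each bad observation. Sensing entry $j$ of $A$ then corresponds to the operator

$$Q_jg(A;B)=\frac{1+\alpha_j}2\,g\bigl(\delta(B;1A^{(j)})\bigr)+\frac{1-\alpha_j}2\Bigl[1+g\bigl(\delta(1B;A^{(j)})\bigr)\Bigr].$$

Both successors of an ordered state are ordered.

**Lemma 3.** There are $\ell\in[0,4\epsilon]$ and a function $g$, affine in each entry, such that

$$\ell+g=Q_1g\quad\text{on all states.} \tag{13}$$

At ordered states:

(i) every partial derivative of $g$ lies in $[-1,0]$;

(ii) $|\partial g/\partial\alpha_i|\le(2-\alpha_1)/3$ and $|\partial g/\partial\beta_i|\le(2-\beta_1)/3$ for $i\ge2$.

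Every $Q_jg$ also satisfies (i).

*Proof:* Let $\mathcal C$ be the class of functions that are affine in each entry and satisfy (i) and (ii). It is closed under pointwise limits and under multiplication by $\theta\in[0,1]$. We show that $Q_1$ preserves $\mathcal C$. It clearly preserves affinity in each entry.

Let $g\in\mathcal C$ and let $(A;B)$ be ordered. For a nonincreasing list $C$, the difference $1C-C$ is nonnegative with sum 1. By (i), the values of $g$ at both successors lie in $[v-\delta,v]$, where $v=g(\delta(B;A^{(j)}))$. Consequently

$$0\le1+g\bigl(\delta(1B;A^{(j)})\bigr)-g\bigl(\delta(B;1A^{(j)})\bigr)\le2. \tag{14}$$

The derivative of $Q_jg$ in $\alpha_j$ is $-1/2$ times this quantity. Each other derivative is $\delta$ times an average of derivatives of $g$ at the successors. So $Q_jg$ satisfies (i).

For (ii), take $j=1$ and $i\ge2$, and note that $\delta(2-\delta)\le1$. After a good observation, $\alpha_i$ lies behind a first entry equal to $\delta$. Therefore

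$$\Bigl|\frac{\partial Q_1g}{\partial\alpha_i}\Bigr|\le\frac{1+\alpha_1}2\cdot\frac13+\frac{1-\alpha_1}2=\frac{2-\alpha_1}3.$$

For $\beta_i$, the two successors give the bounds $\delta(2-\delta\beta_1)/3$ and $\delta(2-\delta)/3$. Both are at most $(2-\beta_1)/3$.

For $0<\theta<1$, the map $g\mapsto Q_1(\theta g)$ is a contraction on bounded functions. Iterating it from $0$ gives a fixed point $g_\theta\in\mathcal C$ with $0\le g_\theta\le1/(1-\theta)$. By (i), $|g_\theta(s)-g_\theta(\mathbf 0;\mathbf 0)|\le\|s\|$ at ordered states.

On lists of any fixed length, these differences are polynomials of bounded degree. They are uniformly bounded on a set with nonempty interior, so their coefficients are bounded. Along a diagonal subsequence $\theta\to1$, they converge pointwise to some $g\in\mathcal C$, and $(1-\theta)g_\theta(\mathbf 0;\mathbf 0)$ converges to some $\ell\ge0$. This gives (13).

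Finally, (13) at the state $(1;1)$ gives $\ell=g(\delta;\delta)-g(1;1)\le4\epsilon$. ∎

### 2) Proof of part (a)

In the $N$-channel system, let $s(t)$ be the state in slot $t$. Let $J(t)$ be the conditional expectation, given the past, of the cost in slot $t$ plus $g(s(t+1))$. We claim that a myopic action gives

$$0\le J(t)-\ell-g(s(t))\le2\delta^N. \tag{15}$$

If some channel has nonnegative bias, then $J(t)=Q_1g(s(t))$ and the middle expression is zero.

Otherwise $s(t)=(\mathbf 0;B)$, where $B$ consists of $N$ distinct positive powers of $\delta$. The myopic policy senses the smallest entry $y\le\delta^N$. Let $B^\circ$ be $B$ without this entry. The successors are those of $(\mathbf 0;B^\circ)$, but the bad one has probability $(1+y)/2$ instead of $1/2$. By (14), $J(t)-Q_1g(\mathbf 0;B^\circ)\in[0,y]$. By (i), $g(\mathbf 0;B^\circ)-g(\mathbf 0;B)\in[0,y]$. This proves (15).

Take expectations in (15) and sum over $t$. Since $|g(s(t))-g(\mathbf 0;\mathbf 0)|\le N$, we obtain $\ell\le1-U_N\le\ell+2\delta^N$. Part (a) follows, with $U_\infty=1-\ell$.

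### 3) A profitable deviation

From here on, $\epsilon$ is smaller than a suitable absolute constant.

**Lemma 4.** Let $\Delta=g(1,1,0,1;\mathbf 0)-g(1,1,1,0;\mathbf 0)$. Then $\Delta\ge1/300$.

*Proof:* Run the Markov chain defined by $Q_1$ from both states, and tag the entries that start in positions 3 and 4. Let $\tau$ be the number of steps until the first tagged entry becomes $\alpha_1$. Until then, the two runs can be coupled to have the same observations and costs.

At time $n\le\tau$, the runs differ only in the tagged entries, which are $(0,\delta^n)$ and $(\delta^n,0)$. Replacing these by zeros gives an ordered state. By affinity and (i), the two values of $g$ differ by at most $\delta^n$. Iterating (13) up to $\min(\tau,n)$ and letting $n\to\infty$ gives

$$\Delta=\mathbb E\Bigl[\delta^\tau\bigl(g(0,1;B)-g(1;B)\bigr);\ \tau<\infty\Bigr],$$

where $B$ is the second list at time $\tau$. This list is nonincreasing. Its first entry is $\delta$, because a previously unsensed entry can become $\alpha_1$ only after a good observation.

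By (13),

$$2\bigl(g(0,1;B)-g(1;B)\bigr)=1+\bigl[g(\delta(B;1,1))-g(\delta(B;1))\bigr]+\bigl[g(\delta(1B;1))-g(\delta(B;1))\bigr].$$

The first bracket is at least $-1/3$ by (ii). For the second, raise the first entry of $\delta B$ from $\delta^2$ to $\delta$, which lowers $g$ by at most $2\epsilon$. Then raise the remaining entries by a total of $\delta^2$, which lowers $g$ by at most $1/3$, again by (ii). Hence

$$\Delta\ge\bigl(\tfrac16-\epsilon\bigr)\mathbb E[\delta^\tau].$$

For $j\ge1$, the observation string $1^{2j}0101$ gives $\tau=2j+4$. Its two zeros have conditional probabilities $(1-\delta^2)/2$ and $(1-\delta^{2j+2})/2$. Its second symbol has probability $1/2$, and every other symbol has probability at least $\delta$. Thus

$$\mathbb E[\delta^\tau]\ge\frac{1-\delta^2}8\sum_{j\ge1}\delta^{4j+5}(1-\delta^{2j+2}).$$

As $\epsilon\to0$, the right side tends to $\frac18(\frac12-\frac13)=\frac1{48}$. The lower bound on $\Delta$ therefore tends to $1/288$. ∎

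Put $s_x=(1,1,x,x;\mathbf 0)$ and $r=1/12000$. Let $\mathcal D$ be the set of ordered states $s$ with $\|s-s_x\|\le r$ for some $x\in[1/4,1/2]$.

**Lemma 5.** On $\mathcal D$, we have $Q_3g\le Q_1g-1/6000$.

*Proof:* By (13), $Q_1g(s_x)=\ell+g(1,1,x,x;\mathbf 0)$ and $Q_3g(s_x)=\ell+g(x,1,1,x;\mathbf 0)$. The function $z\mapsto g(1,1,z,x;\mathbf 0)-g(z,1,1,x;\mathbf 0)$ is affine and vanishes at $z=1$. With $A=(1,1,x)$, it follows that

$$\begin{aligned}Q_1g(s_x)-Q_3g(s_x)&=(1-x)\bigl[g(1,1,0,x;\mathbf 0)-g(0A;\mathbf 0)\bigr]\\&=(1-x)\bigl[x\Delta+g(A;\mathbf 0)-g(0A;\mathbf 0)\bigr].\end{aligned}$$

Suppose that, before multiplication by $\delta$, the successors of positive probability in (13) are ordered and have norm at most 4. By (i), dropping $\ell$ and the factor $\delta$ from (13) then causes an error of at most $8\epsilon$. Each of the following four steps has at most this error:

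$$\begin{aligned}g(A;\mathbf 0)&\approx g(\mathbf 0;A)\approx\tfrac12g(A;1)+\tfrac12\bigl[1+g(1A;\mathbf 0)\bigr]\\&\approx\tfrac12g(1;A)+\tfrac12\bigl[1+g(\mathbf 0;1A)\bigr]\approx g(0A;\mathbf 0).\end{aligned}$$

By Lemma 4,

$$Q_1g(s_x)-Q_3g(s_x)\ge\tfrac12\bigl(\tfrac1{1200}-32\epsilon\bigr)\ge\tfrac1{3000}.$$

Both $Q_1g$ and $Q_3g$ are 1-Lipschitz on ordered states. Their difference on $\mathcal D$ is therefore at least $1/3000-2r=1/6000$. ∎

### 4) Proof of part (b)

No belief exceeds $1-\epsilon$, so $U_N^*\le1-\epsilon\le U_\infty+3\epsilon$.

For the lower bound, note that the assumption on $N$ gives $\delta^N\le\epsilon^2$ and $N\ge4$. Let $\pi$ sense the channel with the third largest belief when $s(t)\in\mathcal D$, and act myopically otherwise.

The upper and lower *frequencies* of events $E_t$ are the upper and lower limits of $T^{-1}\sum_{t\le T}\Pr[E_t]$. Let $q$ be the lower frequency of $\{s(t)\in\mathcal D\}$ under $\pi$. Summing (15) outside $\mathcal D$ and Lemma 5 inside it shows that the upper frequency of bad observations is at most

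$$\ell+2\epsilon^2-q/6000. \tag{16}$$

In particular, it is at most $5\epsilon$. It remains to show that $q$ is at least an absolute constant times $\epsilon$.

If the sensed channel has bias $z$, then $\|s(t+1)\|=\delta(\|s(t)\|+1-|z|)$. The term $1-|z|$ is at most twice the conditional probability of a bad observation. So the time average of $\mathbb E\|s(t)\|$ has upper limit at most $10\epsilon/(1-\delta)=5$.

Call a slot *settled* if $\|s(t)\|\le20$ and the two preceding observations were good. By Markov's inequality, settled slots have lower frequency at least $3/4-10\epsilon\ge1/2$. The policy never senses a channel immediately after finding it good. Hence $\alpha_1=\delta^2$ and $\beta_1=\delta$ in a settled slot.

Run the myopic policy from a settled slot, and consider the observation strings

$$1^n\,01011\,1^{n'}\,0,\qquad 7/\epsilon\le n\le8/\epsilon,\quad n'\text{ odd},\quad\tfrac14\le\delta^{n'}\le\tfrac12. \tag{17}$$

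During the first $n$ slots the policy alternates between two channels. The biases of all other channels then have total magnitude at most $20e^{-14}<r/2$. Omitting these small entries, the state continues as

$$\begin{aligned}(\delta^2;\delta)&\xrightarrow{0}(\delta,\delta^2;\mathbf 0)\xrightarrow{1}(\mathbf 0;\delta,\delta^3)\xrightarrow{0}(\delta,\delta^2,\delta^4;\mathbf 0)\xrightarrow{1}(\mathbf 0;\delta,\delta^3,\delta^5)\\&\xrightarrow{1}(\delta^2,\delta^4,\delta^6;\delta)\xrightarrow{1^{n'}}(\delta^2;\delta,\delta^{n'+4},\delta^{n'+6})\xrightarrow{0}(\delta,\delta^2,\delta^{n'+5},\delta^{n'+7};\mathbf 0).\end{aligned}$$

The final state is within $30\epsilon+r/2\le r$ of $s_x$ with $x=\delta^{n'}$, so it lies in $\mathcal D$.

Each string (17) has length at most $9/\epsilon$. Its first and last zeros each have conditional probability $(1-\delta^2)/2\ge\epsilon$. The two observations of channels with small bias each have probability at least $1/4$. Every other symbol has probability at least $\delta$. The string thus has probability at least $\epsilon^2\delta^{9/\epsilon}/16$.

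There are $\Omega(\epsilon^{-2})$ such strings, and none is a prefix of another. Since $\delta^{9/\epsilon}\to e^{-18}$, the myopic policy visits $\mathcal D$ within $9/\epsilon$ slots with probability at least an absolute constant $c_1>0$.

The same holds for $\pi$, which agrees with the myopic policy until the first such visit. Each visit is counted for at most $10/\epsilon$ starting slots, so $q\ge c_1\epsilon/20$. By (16),

$$U_N^*\ge U_\infty-2\epsilon^2+\frac{c_1\epsilon}{120000}.$$

This proves part (b) for sufficiently small $\epsilon_0$.
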